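\documentclass[aps,pre,twocolumn,showkeys]{revtex4-2}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{Fixed-order controller for exact rejection of selected harmonics in a stable linear plant with uncertain period, gain and delay}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A stable scalar linear plant is disturbed by a bounded periodic signal that may have infinitely many harmonics. A prescribed set of $r$ harmonics, including the first, has to be cancelled, and all the others have to be left exactly as they are. We solve this problem when the period, the waveform and the plant, including its dead time and the sign of its gain, are all unknown. The design uses only bounds, which may be arbitrarily loose: an interval for the frequency, upper bounds on the disturbance and on the decaying impulse response, and positive lower bounds on the first harmonic and on the plant's gain at the frequencies that may need cancelling. The controller is a smooth autonomous system of $2r+6$ ordinary differential equations. It converges exponentially from every state in its operating range and has a finite noise gain. We also prove that no finite-order controller with real-analytic equations can do this. Even for a known plant and period, an analytic controller that cancels the first of $N\geq2$ harmonics, preserves the rest, and can be restarted from its own limit states needs $2N$ variables, and this bound is attained. A smooth controller needs at most eight, for all $N$ at once.
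\end{abstract}

\keywords{Selective harmonic rejection, unknown frequency, uncertain delay, internal model principle, noninvasive control, controller order}

\maketitle

\section{\label{sec:intro}Introduction}

In some measurements one harmonic of a periodic signal is an artifact, while the others are the data. Rotational scanning atomic force microscopy~\cite{Ulcinas2017} is an example: the tilt of the sample produces the first harmonic, and the topography is stored in the rest. The control force must then converge to a pure sine wave. It must be noninvasive, in the sense of delayed feedback control~\cite{Pyragas1992}, at infinitely many frequencies.

Novi\v{c}enko and Vaitekonis~\cite{Novicenko2024} treated this problem for a known period. They combined the internal model principle (IMP)~\cite{Francis1976} with a system of harmonic oscillators~\cite{Olyaei2015}. Their linear controller has $2N+1$ variables for a signal with $N$ harmonics, and it turns into a system with delay lines as $N\to\infty$. They demonstrate stability for dead times up to $0.15$ of the period. They leave three questions open: cancelling a prescribed set of harmonics, working with an unknown frequency, and tolerating longer delays. The last is not only a matter of tuning, since a finite-dimensional linear time-invariant loop with poles at $\pm\ii\omega$ cannot have a delay margin above $2\pi/\omega$~\cite{Middleton2007}.

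Adaptive methods remove some of these restrictions. For a known plant, an unknown frequency can be estimated in the loop~\cite{Bodson1997}; Ref.~\cite{Li2026} treats unknown harmonic exosystems with additive noise. For known frequencies, unknown plants are handled by adaptive harmonic steady-state (HSS) control~\cite{Chandrasekar2006}, by multiple-model schemes~\cite{Wang2020} and by direct adaptation with an injected excitation~\cite{Shahsavari2016}. References~\cite{Pigg2013,Marino2017}, which are the closest to our setting, allow both the plant and the frequency to be uncertain. They concern finitely many tones, all of which are cancelled.

When infinitely many harmonics are present, exact results usually rely on an infinite-dimensional controller: a delay line~\cite{Hara1988}, possibly of adaptive length~\cite{Muramatsu2018}, or infinitely many oscillators~\cite{Astolfi2022}. For \textit{cancelling} all harmonics robustly this cannot be avoided~\cite{Bin2020}. One expects the same for \textit{preserving} them, because a system that ignores a class of inputs should contain a model of that class. Sontag~\cite{Sontag2003} proved a statement of this kind under hypotheses that include a uniform relative degree.

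Here we answer the three questions of Ref.~\cite{Novicenko2024} with a single controller, and we show that the expectation above is correct for analytic equations and wrong for smooth ones. Our results are the following.
\begin{itemize}
\item Under the bounds~(\ref{class}) on a stable linear plant and on the disturbance, a smooth autonomous controller of order $2r+6$ cancels $r$ prescribed harmonics and preserves all the others. It converges at a uniform exponential rate and has a finite noise gain (Theorem~\ref{th:main}).
\item If the controller may depend on time and there is no noise, no numerical bounds are needed for stable rational plants with dead time and no zeros on the positive imaginary axis, as long as the first harmonic is present. If it may be absent and is the only one to be cancelled, then under the remaining bounds the problem is solvable exactly when the frequency interval is shorter than an octave (Theorem~\ref{th:free}).
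\item An analytic controller that still works when restarted from its limit states needs at least $2(N-r)+2$ variables for signals with $N$ harmonics. No relative degree is assumed, and the bound is attained for $r=1$ and $N\geq2$ (Theorem~\ref{th:an} and Corollary~\ref{cor:order}).
\end{itemize}

The construction borrows three devices. Waiting for the plant to settle, measuring Fourier coefficients and then updating is the HSS method. Feeding a time-reversed error through an unknown plant to obtain a gradient is known from learning control and identification~\cite{Ye2005,Wahlberg2010}. Running a stepwise algorithm inside a differential equation by means of a clock is explained in Ref.~\cite{Branicky1995}. The main new element is a smooth mechanism that finds the fundamental frequency from any initial state while the loop is closed, and that is exactly silent on the target.

Section~\ref{sec:prob} states the problem and the main theorem. Section~\ref{sec:design} constructs the controller and proves its convergence. Section~\ref{sec:free} discusses which bounds can be dropped, and Section~\ref{sec:order} gives the lower bounds on the order. Section~\ref{sec:conc} concludes. Three longer derivations are placed in the appendices.

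\section{\label{sec:prob}Problem formulation}

The measured signal is
\begin{equation}
y(t)=\int_{[0,\infty)}u(t-\tau)\,G(\dd\tau)+d(t)+\zeta(t).
\label{plant}
\end{equation}
Here $u$ is the scalar control force, equal to zero for $t<0$. The real measure $G$ is the impulse response of the plant, and $P(s)=\int\ee^{-s\tau}G(\dd\tau)$ is its transfer function. The noise $\zeta$ is measurable and locally bounded, and it also absorbs any free response of the plant. The disturbance $d$ is real, bounded, measurable and $2\pi/\omega$-periodic, with Fourier series $\sum_{l\in\mathbb Z}d_l\ee^{\ii l\omega t}$.

Let $R$ be a set of $r$ positive integers with $1\in R$. The desired force is
\begin{equation}
u_*(t)=2\Re\sum_{k\in R}v_k(t),\qquad v_k(t)=-\frac{d_k\ee^{\ii k\omega t}}{P(\ii k\omega)}.
\label{target}
\end{equation}
If $\zeta=0$ and $u-u_*\to0$, then $y-y_*\to0$, where $y_*$ is $d$ with the harmonics $\pm k$, $k\in R$, deleted.

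The designer does not know $G$, $\omega$ or $d$. The available information consists of an interval $W=[\omega_-,\omega_+]\subset(0,\infty)$ and positive numbers $\lambda$, $m\leq M$ and $a<1/2$ such that
\begin{subequations}
\label{class}
\begin{align}
&\int\ee^{\lambda\tau}|G|(\dd\tau)\leq M,\label{class1}\\
&|P(\ii k\Omega)|\geq m\quad\text{for }k\in R,\ \Omega\in W,\label{class2}\\
&\omega\in W,\qquad\sup|d|\leq1,\label{class3}\\
&|d_1|\geq a.\label{class4}
\end{align}
\end{subequations}
Any other bound on $d$ reduces to~(\ref{class3}) by rescaling $y$. The class includes the plants $g\ee^{-\tau s}/(s+\gamma)$ and $g\ee^{-\tau s}/\gamma$ considered in Ref.~\cite{Novicenko2024}, with $|g|$ and $\gamma$ in compact subsets of $(0,\infty)$. The gain $g$ may have either sign, and $\tau$ may range over any bounded interval, however many periods long.

A controller of order $n$ is a system
\begin{equation}
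\dot z=F(z,y),\qquad u=H(z)
\label{ctrl}
\end{equation}
on an $n$-dimensional manifold. Angular variables are thus allowed, and a clock counts toward the order. We say that it \textit{solves the problem} for a family of plants and disturbances if there is a nonempty set $Q$ of states with the following property. For every member of the family, $\zeta=0$ and every $z(0)\in Q$, the state stays in a compact subset of $Q$ for all $t\geq0$, and $u-u_*\to0$. In particular, the controller still works when it is restarted from one of its limit states. This excludes schemes that gradually switch their feedback off.

\begin{theorem}\label{th:main}
For any $R$ and any bounds~(\ref{class}) there are a $C^\infty$ controller~(\ref{ctrl}) of order $2r+6$, a compact set $Q$ and constants $C,\mu>0$ with the following properties. The set $Q$ is the product of a circle, an interval and $r+2$ discs, and no input $y$ can drive the state out of it. For all $G,\omega,d$ satisfying~(\ref{class}), all $z(0)\in Q$, all $\zeta$ and all $t\geq0$,
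\begin{equation}
|u(t)-u_*(t)|\leq C\ee^{-\mu t}+C\sup_{0\leq t'\leq t}\ee^{-\mu(t-t')}|\zeta(t')|.
\label{iss}
\end{equation}
\end{theorem}

The estimate also covers slow drift, such as the growth of the tilt signal along a spiral scan. Let the disturbance be $D(t,\varphi(t))$, where $D$ is $2\pi$-periodic and uniformly Lipschitz in $\varphi$, and let $|\partial_tD|,|\ddot\varphi|\leq\alpha$. Suppose that the profile and the frequency, frozen at time $t$, satisfy~(\ref{class}). The difference between the true and the frozen disturbance acts as a noise of size $O(\alpha(t-t')+\alpha(t-t')^2)$. Hence, up to the transient, $u(t)$ is within $O(\alpha)$ of the frozen target.

\section{\label{sec:design}Design of the controller}

\subsection{\label{subsec:eq}Equations of the controller}

The variables are a clock $\theta$, a frequency estimate $\nu$, complex oscillators $c_k$ for $k\in R$, and two complex registers $p$ and $q$. This gives $2r+6$ real variables.

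We fix three smooth functions. The function $\chi:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The function $\rho\geq0$ has unit integral and support in $(0,1/2)$. The function $\beta:\mathbb R\to[0,1]$ has support in $(2,5)$ and equals $1$ on $[5/2,4]$.

By~(\ref{class1}), $|P'|\leq M/\lambda$ on the imaginary axis. Hence there is a compact interval $I\subset(0,\infty)$, containing $W$ in its interior, such that $|P(\ii k\nu)|\geq m/2$ for $\nu\in I$, $k\in R$ and all admissible plants. Let $\Pi:\mathbb R\to I$ be smooth, nondecreasing and equal to the identity near $W$. Let $\chi_I:I\to[0,1]$ be smooth, equal to $1$ near $W$ and to $0$ near the ends of $I$. We put $\sat(p)=p\,\chi(m|p|/4M)$ and
\begin{equation}
\Gamma=\max\Big\{1,\frac{8M}{m^2},\frac{2}{aM}\Big\},\qquad\vartheta=1-\frac{m^2}{8M^2},
\label{const}
\end{equation}
and we choose an integer $J$ with $\vartheta^J\leq am/(56M)$.

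The clock runs through a cycle of steps, each of length $5L$. The number of steps does not depend on the large parameter $L$, which is chosen last. Let $\Lambda$ be the length of the cycle, so that $\theta\in\mathbb R/\Lambda\mathbb Z$. Let $\sigma=\sigma(\theta)$ be the time elapsed in the current step. The controller reads
\begin{subequations}
\label{eqs}
\begin{align}
\dot\theta={}&1,\qquad\dot\nu=\rho(\sigma/L-4)\,V,\\
\dot p={}&-\rho(\sigma/L)\,p+\chi(|p|/B)\,\kappa_1\,y,\\
\dot q={}&-\rho(\sigma/L)\,q+\chi(|q|/B)\,\kappa_2\,y,\\
\dot c_k={}&\ii k\nu c_k-\rho(\sigma/L)\left[1-\chi(m|c_k|)\right]c_k\nonumber\\
&+\rho(\sigma/L-4)\,\chi(m|c_k|/3)\,A_k,\label{eqc}\\
u={}&2\Re\Big[\sum_{k\in R}c_k+\Gamma\beta(\sigma/L)\,b\Big].
\end{align}
\end{subequations}
The constant $B$ is fixed below. A step first clears the registers, then integrates $y$ against the kernels $\kappa_{1,2}$, and finally updates $c_k$ or $\nu$. The term $b$ is a probe. There are four types of step. In each of them, those of $\kappa_1,\kappa_2,b,A_k,V$ that are not listed are zero.

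The first two types use the window
\begin{equation}
w(\sigma)=\frac{\nu}{2\pi L}\int_0^{2\pi/\nu}\rho\Big(\frac{\sigma-\sigma'}{L}\Big)\dd\sigma',
\label{window}
\end{equation}
whose support lies in $(0,L)$ for large $L$.

The \textit{amplitude step} for the harmonic $k$ is
\begin{equation}
\begin{aligned}
\kappa_1&=w(\sigma-L)\ee^{-\ii k\nu\sigma},&b&=\sat(\bar p)\ee^{\ii k\nu\sigma},\\
\kappa_2&=w(\sigma-3L)\ee^{-\ii k\nu\sigma},&A_k&=-\frac{\bar q\,\ee^{\ii k\nu\sigma}}{L\Gamma M^2}.
\end{aligned}
\label{amp}
\end{equation}
The conjugated error passes through the plant a second time, which removes the unknown phase lag.

The \textit{frequency step} is
\begin{equation}
\begin{aligned}
\kappa_1&=-\ii w'(\sigma-L)\ee^{-\ii\nu\sigma},\quad b=\sat(L^2\bar p)\ee^{\ii\nu\sigma},\\
\kappa_2&=w(\sigma-3L)\ee^{-\ii\nu\sigma},\\
V&=\chi_I(\nu)\,\Re\big(q\,c_1\ee^{-\ii\nu\sigma}\big)/(2\Gamma L^3).
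\end{aligned}
\label{fine}
\end{equation}

The \textit{lifting step} is
\begin{equation}
V=\chi(4M|c_1|/a)\,(\omega_+-\nu).
\label{lift}
\end{equation}
It sends $\nu$ to the top of $W$ when the first oscillator has found nothing to cancel.

The \textit{search steps} use finitely many smooth functions $\psi_j:\mathbb R\to[0,1]$. Each is supported in a compact subinterval of $(0,\infty)$ shorter than $\omega_-$, and at every point of $W$ at least one of them equals $1$. Put
\begin{equation}
S_j(\Omega)=\psi_j(\Omega)\,\chi(4\Omega/\nu-4).
\end{equation}
The second factor is $1$ for $\Omega\leq5\nu/4$ and $0$ for $\Omega\geq3\nu/2$. With the convention $\hat h(\Omega)=\int h(\sigma)\ee^{\ii\Omega\sigma}\dd\sigma$, define $h_1,h_2$ by $\hat h_1=S_j$ and $\hat h_2=\Omega S_j$. Let $\tilde h_i(\sigma)=h_i(\sigma)\chi(16|\sigma|/L)$. The $j$th search step is
\begin{equation}
\begin{aligned}
\kappa_i&=\tilde h_i\Big(\sigma-\frac{5L}{4}-\frac{2\pi}{\nu}\Big)-\tilde h_i\Big(\sigma-\frac{5L}{4}\Big),\quad i=1,2,\\
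V&=\big[1-\chi(L^3|p|)\big]\big[\Pi\big(\Re(q/p)\big)-\nu\big].
\end{aligned}
\label{search}
\end{equation}
These kernels annihilate every $2\pi/\nu$-periodic signal, as the delayed difference of Ref.~\cite{Pyragas1992} does. In particular, they do not see the steady response of the unknown plant to the control force. The delay acts on a known kernel, so no delay line is needed.

One cycle consists, in this order, of $J$ amplitude steps for each $k\in R$, one frequency step, one lifting step, and one search step for each $j$. All step-dependent terms vanish near the ends of a step, and $V$ in~(\ref{search}) vanishes near $p=0$. Hence the system~(\ref{eqs}) is smooth. The set
\begin{equation}
Q=\{\nu\in I,\ |c_k|\leq6/m,\ |p|,|q|\leq2B\}
\end{equation}
is invariant for every input, because on its boundary the vector field never points outward. The closed loop therefore has a unique solution for all $t\geq0$.

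On $Q$ we have $|u|\leq U$, with $U$ independent of $B$ and $L$. The $L^1$ norms of all kernels are bounded by a constant $C_0$ independent of $L$. We take $B\geq C_0(MU+2)+1$. For large $L$ and $|\zeta|\leq1$, the factors $\chi(|p|/B)$ and $\chi(|q|/B)$ then equal $1$ during the measurements of every complete step.

\subsection{\label{subsec:lock}Restriction to an almost correct frequency}

From now on, constants in $O(\cdot)$ do not depend on $L$, on the state, or on the member of the class~(\ref{class}). The symbol $\varepsilon$ denotes any nonnegative quantity that is $O(L^{-j})$ for every $j$. In this subsection and the next we assume that $L$ is large and $|\zeta|\leq L^{-7}$. We allow any past input with $|u|\leq U$. The errors are
\begin{equation}
e_k=c_k-v_k,\qquad x=L^2(\nu-\omega).
\end{equation}
We call the controller \textit{locked} if $|x|\leq1$.

The damping term in~(\ref{eqc}) ensures that $|c_k|\leq2/m$ at $\sigma=L/2$. It acts only where $|c_k|\geq1/m\geq|v_k|$, so it never increases $|e_k|$. Thus, outside the updates of $c_k$,
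\begin{equation}
\frac{\dd|e_k|}{\dd t}\leq\frac{k|x|}{mL^2},\qquad\frac{\dd|c_k|}{\dd t}\leq0.
\label{drift}
\end{equation}

During each measurement, and for a time $L/2$ before it, $u$ is a sum of tones with constant amplitudes at the frequencies $k\nu$. So $y$ is the sum of the steady response to these tones, the disturbance, the noise and a transient of modulus at most $2UM\ee^{-\lambda L/2}$. Also, by $\sigma=L$ the old contents of $p$ and $q$ have been multiplied by $\ee^{-L}$. Let $\eta$ be the supremum, over the step, of the moduli of the noise, this transient and these remnants. Then $\eta\leq L^{-7}$, and $\eta\leq\varepsilon$ if $\zeta=0$.

We call the final values of $p$ and $q$ in a step its \textit{readings}. For a given harmonic $k$, write $c_k=c\,\ee^{\ii k\nu\sigma}$ on $L/2\leq\sigma\leq4L$, $v_k=v\,\ee^{\ii k\omega\sigma}$, $b=b_0\ee^{\ii k\nu\sigma}$ and $P_k=P(\ii k\nu)$. Appendix~\ref{app:read} shows that in a locked amplitude step
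\begin{subequations}
\label{read}
\begin{align}
p&=P_k(c-v)+O(|x|/L+\eta),\label{read1}\\
q&=P_k(c-v+\Gamma b_0)+O(|x|/L+\eta).\label{read2}
\end{align}
\end{subequations}
In a locked frequency step, Eq.~(\ref{read2}) holds with $k=1$, and
\begin{equation}
L^2p=-P_1vx+O(|x|/L+L^2\eta).
\label{read3}
\end{equation}
The remainders contain no constant term, although $y$ contains infinitely many harmonics that do not decay. This is what makes the rejection exact.

We also need the opposite situation. We call $\nu$ \textit{isolated} if its distance from every $l\omega$ with $d_l\neq0$ is at least a fixed positive number independent of $L$. In that case Eqs.~(\ref{read}) hold for $k=1$ with $v=0$ and remainders $O(\varepsilon+\eta)$, and the frequency step has $p=O(\varepsilon+\eta)$.

A superscript $+$ marks the value at the end of a step.

\begin{lemma}\label{lem:amp}
A locked amplitude step gives
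\begin{equation}
|e_k^+|\leq\vartheta|e_k|+O(|x|/L+\eta).
\end{equation}
If $k=1$ and $\nu$ is isolated, then $|c_1^+|\leq\vartheta|c_1|+O(\varepsilon+\eta)$.
\end{lemma}

\begin{proof}
Since $|c-v|\leq3/m$, we have $|p|<4M/m$ and so $b_0=\bar p$. If the cutoff in~(\ref{eqc}) is inactive, the update adds to $c$ the number
\begin{equation*}
-\frac{\bar q}{\Gamma M^2}=-\frac{|P_k|^2}{M^2}(c-v)-\frac{\overline{P_k(c-v)}}{\Gamma M^2}+O\Big(\frac{|x|}{L}+\eta\Big).
\end{equation*}
The first term moves $c$ along the segment toward $v$, by a fraction between $m^2/4M^2$ and $1$. By~(\ref{const}), the second has modulus at most $m^2|c-v|/8M^2\leq3/(8m)$. The path therefore stays in $|c|\leq3/m$, so the cutoff is indeed inactive. Up to the remainder, $|c-v|$ is multiplied by at most $\vartheta$. Passing between $|c-v|$ and $|e_k|$ costs $O(|x|/L)$. The isolated case is the same with $v=0$.
\end{proof}

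In $Q$ we have $|e_k|\leq7/m$. By the choice of $J$ and~(\ref{drift}), the amplitude steps of a cycle that starts locked end with
\begin{equation}
|e_1|\leq\frac{a}{8M}+O(1/L).
\label{e1}
\end{equation}

\begin{lemma}\label{lem:fine}
A locked frequency step that starts with~(\ref{e1}) gives
\begin{equation}
|x^+|\leq\Big(1-\frac{a^2}{4}\Big)|x|+\frac{|e_1|}{\Gamma}+O(L^2\eta),
\label{xplus}
\end{equation}
and it ends locked.
\end{lemma}

\begin{proof}
By~(\ref{read3}), $|L^2p|<2$, so $b_0=L^2\bar p$. Hence
\begin{equation*}
\frac q\Gamma=-|P_1|^2\bar vx+\frac{P_1(c-v)}{\Gamma}+O(|x|/L+L^2\eta).
\end{equation*}
During the update the total variation of $\nu$ is $O(L^{-2})$. Thus $\chi_I(\nu)=1$ and $c_1\ee^{-\ii\nu\sigma}=c+O(1/L)$. It follows that
\begin{align*}
x^+={}&\Big[1-\frac{|P_1|^2\Re(c\bar v)}{2}\Big]x+\frac{\Re[P_1c\,(c-v)]}{2\Gamma}\\
&+O\big((|x|+|e_1|)/L+L^2\eta\big).
\end{align*}
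We have $|v|\geq a/M$, so $|c-v|\leq|v|/4$ by~(\ref{e1}). Also $|P_1v|=|d_1|+O(L^{-2})$ with $a\leq|d_1|\leq1$. Up to $O(L^{-2})$, the square bracket therefore lies in $[3/8,1-3a^2/8]$, and $|P_1c|/2\leq5/8$. This proves~(\ref{xplus}). Finally, Eqs.~(\ref{const}) and~(\ref{e1}) give $|e_1|/\Gamma\leq a^2/8$, so $|x^+|\leq1$.
\end{proof}

\subsection{\label{subsec:global}The case of an arbitrary initial frequency}

The danger is now a false lock, for example on a higher harmonic of $d$ or on a subharmonic. The lifting and search steps exclude it.

Appendix~\ref{app:read} shows that the readings of the $j$th search step are
\begin{equation}
p=Z+O(L^{-7}),\qquad q=l\omega Z+O(L^{-7}),
\label{read4}
\end{equation}
where
\begin{equation}
|Z|=|d_l|\,S_j(l\omega)\,\big|\ee^{2\pi\ii l\omega/\nu}-1\big|.
\label{Z}
\end{equation}
Here $l\geq1$ is the only integer with $S_j(l\omega)\neq0$. If there is no such integer, both readings are $O(L^{-7})$.

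\begin{lemma}\label{lem:search}
(a) A search step preserves the inequality $\nu\geq4\omega/5$. (b) In a locked search step, $|x|$ never exceeds its initial value. (c) If $\nu\geq4\omega/5$ and $\psi_j(\omega)=1$, the $j$th search step ends locked.
\end{lemma}

\begin{proof}
The variable $\nu$ moves only if $|p|>L^{-3}$. By~(\ref{read4}), it then relaxes toward the point
\begin{equation}
\nu_*=\Pi\big(l\omega+O(L^{-4})\big),\qquad\omega\leq l\omega<3\nu/2.
\label{nustar}
\end{equation}
Since $\nu_*\geq\omega-O(L^{-4})$, statement (a) follows.

If the controller is locked and $\nu$ moves, then $l=1$ in~(\ref{nustar}). By~(\ref{Z}), $|\nu-\omega|$ is at least a constant times $L^{-3}$, whereas $|\nu_*-\omega|=O(L^{-4})$. So $\nu_*$ is closer to $\omega$ than $\nu$ is. This proves (b).

For (c) we may now assume that $|\nu-\omega|>L^{-2}$. We have $l=1$ and $S_j(\omega)=1$. The ratio $\omega/\nu$ lies in $[\omega_-/\max I,5/4]$, and $1$ is the only integer in this interval. Hence $|Z|$ is at least a constant times $L^{-2}$, and $|p|\geq2L^{-3}$. The relaxation acts at full strength, so $\nu^+=\nu_*+O(\ee^{-L})=\omega+O(L^{-4})$.
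\end{proof}

\begin{lemma}\label{lem:cycle}
Every complete cycle ends locked. In a cycle that starts locked, the lifting step does not change $\nu$, and every step starts locked.
\end{lemma}

\begin{proof}
Suppose first that the cycle starts with $\nu\leq0.9\,\omega$. Then $\nu$ is isolated. By Lemma~\ref{lem:amp} and~(\ref{drift}), $|c_1|\leq a/4M$ throughout the lifting step, which therefore ends with $\nu=\omega_++O(\ee^{-L})$.

Suppose instead that $\nu>0.9\,\omega$. The frequency step changes $\nu$ by $O(L^{-2})$ from any state in $Q$, and the lifting step can only move $\nu$ toward $\omega_+$.

In both cases the search starts with $\nu\geq4\omega/5$. By Lemma~\ref{lem:search}, this inequality persists until a step with $\psi_j(\omega)=1$ locks the controller, and the remaining steps keep it locked.

If the cycle starts locked, Lemma~\ref{lem:fine} applies. During the lifting step, Eqs.~(\ref{drift}) and~(\ref{e1}) give $|c_1|\geq7a/8M-O(1/L)>a/2M$. So $V=0$ in~(\ref{lift}), and Lemma~\ref{lem:search}(b) covers the rest of the cycle.
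\end{proof}

These arguments allow the cutoff functions to take any intermediate value. This is why smoothness creates no exceptional initial states.

Now consider a cycle that starts locked. Let $\eta$ denote its largest value over the steps of the cycle, and put $E=\sum_k|e_k|$ and $X=E+|x|$. The amplitude steps reduce $E$ to
\begin{equation*}
E'\leq E/56+O(|x|/L+\eta).
\end{equation*}
By Lemmas~\ref{lem:fine}--\ref{lem:cycle}, the final value of $|x|$ is at most $(1-a^2/4)|x|+E'+O(L^2\eta)$. By~(\ref{drift}), the final value of $E$ is at most $E'+O((X+L^2\eta)/L)$. Numbering the cycles by $j$, we obtain
\begin{equation}
X_{j+1}\leq(1-a^2/8)X_j+O(L^2\eta_j).
\label{rec}
\end{equation}
Appendix~\ref{app:iss} bounds the transients and remnants in $\eta_j$ by a small multiple of the earlier errors, and then removes the restriction on the noise. This completes the proof of Theorem~\ref{th:main}.

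\section{\label{sec:free}Operation without a priori bounds}

The order in Theorem~\ref{th:main} does not depend on the bounds~(\ref{class}). They can therefore be relaxed as time goes on, in the spirit of universal adaptive stabilization~\cite{Martensson1985}. The price is an explicit dependence on time and the loss of the estimate~(\ref{iss}).

\begin{theorem}\label{th:free}
Let $\zeta=0$.

(a) There is one smooth time-dependent controller with $2r+5$ variables that achieves $u-u_*\to0$ for every $\omega>0$, every bounded $d$ with $d_1\neq0$, and every plant $P(s)=\ee^{-\tau s}P_0(s)$. Here $\tau\geq0$, and $P_0$ is real, rational, proper and stable, with $P_0(\ii\Omega)\neq0$ for $\Omega>0$.

(b) Let $R=\{1\}$. Assume~(\ref{class1})--(\ref{class3}) and allow any $d_1$, including zero. A causal controller that always achieves $u-u_*\to0$ exists if and only if $\omega_+<2\omega_-$. It can then be taken smooth and time-dependent, with seven variables.
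\end{theorem}

\begin{proof}
(a) For $j\geq2$, let $\mathcal A_j$ be the class with $\lambda=1/j$, $M=j$, $m=\ee^{-j}$, $W=[1/j,j]$, $\sup|d|\leq j$ and $|d_1|\geq1/j$. These classes increase, and each admissible triple $(G,\omega,d)$ belongs to one of them. Construct the controller~(\ref{eqs}) for $\mathcal A_j$, using the measurement $y/j$. The ranges of $\nu$, $c_k$, $p$, $q$ and $u$ can be chosen to increase with $j$.

Run these controllers in succession, each for a whole number of cycles, with time replacing the clock. Their equations coincide near the switching times, so the resulting system is smooth.

During stage $j$, the errors and readings decay uniformly over $\mathcal A_j$, whatever happened earlier. Make this stage so long that, for all members of $\mathcal A_j$, the next controller starts locked and the right-hand side of its estimate~(\ref{local}) guarantees $|u-u_*|\leq1/j$ throughout stage $j+1$. This proves (a).

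(b) If $\omega_+\geq2\omega_-$, the signal $\cos(2\omega_-t)$ has to be cancelled when $\omega=2\omega_-$ and preserved when $\omega=\omega_-$. No controller can do both.

If $\omega_+<2\omega_-$, choose $I$ with $\max I<2\omega_-$. Repeat the construction of (a) with $a=1/(j+1)$ and the other bounds fixed. Only the case $d_1=0$ is new, and there $u_*=0$ and every $\nu\in I$ is isolated.

By Lemma~\ref{lem:amp}, a sufficiently long stage ends with $|c_1|\leq\varepsilon$. By the formulas for the isolated readings, $|u|\leq C_j|c_1^0|+\varepsilon$ throughout stage $j$, where $c_1^0$ is the value at its start and $C_j$ does not depend on $L$. Choose the parameter $L$ of stage $j$ so large that both quantities $\varepsilon$ are below $1/[j(1+C_{j+1})]$, and only then choose the durations of the stages. This gives $u\to0$.
\end{proof}

\section{\label{sec:order}Order of the controller for many harmonics}

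In this section $\zeta=0$, and the designer knows both $\omega$ and the plant. The plant satisfies~(\ref{class1}) and $P(\ii k\omega)\neq0$ for $k\in R$. Let $\mathcal T_N$ be the $(2N+1)$-dimensional space of real trigonometric polynomials of frequency $\omega$ and degree at most $N\geq\max R$.

The cancelled harmonics cost two variables each, as the IMP predicts. Indeed, let a $C^1$ controller solve the problem for an open set of disturbances that contain only harmonics from $R$. Then $y_*=0$, so each corresponding $u_*$ is generated by a solution of $\dot z=F(z,0)$. The Fourier coefficients of the output over one period are $C^1$ functions of the initial state, and they fill an open subset of $\mathbb C^r$. Hence $n\geq2r$, and the order in Theorem~\ref{th:main} is within six of the minimum.

In Theorem~\ref{th:main} the preserved harmonics cost nothing. The situation is different for \textit{analytic} controllers, that is, when the state manifold and $H$ are real-analytic and $F$ is real-analytic in $(z,y)$ for all real $y$. Controllers assembled from linear filters, multipliers, trigonometric functions and nonsingular divisions are of this type.

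We call a state \textit{deaf} if all bounded measurable inputs $y$, applied from this state, produce the same output $u$ for as long as the solutions exist. From a deaf state the controller cannot react to any change of the disturbance.

\begin{theorem}\label{th:an}
Let the controller~(\ref{ctrl}) be analytic and of order $n$. Consider a closed-loop solution for which $z$ stays in a compact set and $u-u_*\to0$. Every limit point of $z(t)$ as $t\to\infty$ is deaf in each of the following cases:

(a) $n\leq2(N-r)+1$, and $d\in\mathcal T_N$ lies outside a set of measure zero that does not depend on the solution;

(b) $n$ is arbitrary, and $d$ is continuous but not analytic on any interval.
\end{theorem}

The proof is given in Appendix~\ref{app:an}. It assumes neither global convergence nor any rate of convergence.

\begin{corollary}\label{cor:order}
An analytic controller that solves the problem for a nonempty open subset of $\mathcal T_N$ has order
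\begin{equation}
n\geq2(N-r)+2.
\label{lower}
\end{equation}
For $R=\{1\}$ and $N\geq2$, the least possible order is exactly $2N$. No analytic controller of finite order solves the problem for the class~(\ref{class}).
\end{corollary}

\begin{proof}
If~(\ref{lower}) fails, Theorem~\ref{th:an} provides a deaf state in $Q$. Start from it with two admissible disturbances that have different $d_1$. The same force $u$ would then converge to two different targets, which is impossible. Since $a<1/2$, the class~(\ref{class}) contains a nonempty open subset of every $\mathcal T_N$. This proves the last claim.

To attain the bound we use the usual low-gain argument~\cite{Davison1976}. Consider the strictly proper linear controller of order $2N$ with transfer function $gK(s)$, where
\begin{equation}
K(s)=\frac{s\prod_{l=2}^N(s^2+l^2\omega^2)}{(s^2+\omega^2)(s+\alpha)^{2N-2}},\qquad\alpha>0.
\end{equation}
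By Rouch\'e's theorem, for small $|g|$ the closed loop has exactly two characteristic roots in $\Re s\geq-\min(\alpha,\lambda)/2$. They are
\begin{equation*}
\ii\omega+gP(\ii\omega)\operatorname{Res}_{\ii\omega}K+O(g^2)
\end{equation*}
and its conjugate. The argument of the residue varies with $\alpha$. We can therefore choose $\alpha$ and the sign of $g$ so that both roots have negative real parts. The loop is then exponentially stable. Its transfer function from $d$ to $u$ is $gK/(1-gPK)$, which equals $-1/P$ at $\pm\ii\omega$ and vanishes at the other harmonics of $\mathcal T_N$. So the problem is solved with $Q=\mathbb R^{2N}$.
\end{proof}

Thus the $2N+1$ variables of the controller in Ref.~\cite{Novicenko2024} exceed by only one the minimum over all analytic controllers~(\ref{ctrl}), however nonlinear. For $N\geq5$, the eight-variable controller~(\ref{eqs}) is smaller than any of them.

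\section{\label{sec:conc}Conclusions}

Under the bounds~(\ref{class}), a smooth controller with $2r+6$ variables cancels $r$ prescribed harmonics, including the first, and preserves all the others exactly. It does not know the period, the waveform or the stable linear plant, and the uncertainty in the dead time may cover any prescribed number of periods. Neither a delay line nor one oscillator per preserved harmonic is necessary. For analytic controllers that keep reacting to their input, on the other hand, the order must grow by two with each preserved harmonic.

Three limitations should be kept in mind. Theorem~\ref{th:main} is an existence result with conservative constants, and we have not optimized the rate $\mu$ or the noise gain $C$. Theorem~\ref{th:an} concerns exact preservation and gives no lower bound on the size of the distortion caused by a smaller analytic controller. Finally, the plant is linear, so a detector that saturates during the transient is not covered.

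It remains open whether the controller in Theorem~\ref{th:free}(b) can be made autonomous with a compact state space. The best rate attainable with a fixed number of variables is also unknown.

\appendix

\section{\label{app:read}Derivation of the readings}

We refer the coefficients $d_l$ to the start of the step, so that $d_k=-P(\ii k\omega)v$, and we put $\delta=\nu-\omega=x/L^2$. The kernels are bounded in $L^1$. Hence the noise, the transient and the remnants contribute $O(\eta)$ to each reading. The kernels are also smooth, so they may be applied to the Fourier series of $d$ term by term.

The transform of the window~(\ref{window}) is
\begin{equation}
\hat w(\Omega)=\hat\rho(L\Omega)\,\frac{\ee^{2\pi\ii\Omega/\nu}-1}{2\pi\ii\Omega/\nu}.
\end{equation}
It equals $1$ at $\Omega=0$ and vanishes at all other multiples of $\nu$. The kernel $w(\sigma-\sigma_0)\ee^{-\ii k\nu\sigma}$ maps the tone $\ee^{\ii(k\nu+\Omega)\sigma}$ to $\ee^{\ii\Omega\sigma_0}\hat w(\Omega)$. Replacing $w$ by $-\ii w'$ multiplies this value by $-\Omega$.

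The steady response to $u$ therefore contributes exactly $P_kc$ to~(\ref{read1}), exactly $P_k(c+\Gamma b_0)$ to~(\ref{read2}), and nothing to~(\ref{read3}).

The harmonic $l$ of $d$ corresponds to $\Omega_l=l\omega-k\nu$, and
\begin{equation*}
\big|\ee^{2\pi\ii\Omega_l/\nu}-1\big|\leq2\pi|l||\delta|/\nu.
\end{equation*}
If the controller is locked and $l\neq k$, then $|\Omega_l|$ is at least a constant times $1+|l|$. Since $\hat\rho$ decays faster than any power,
\begin{equation}
\sum_{l\neq k}(1+|\Omega_l|)\,|\hat w(\Omega_l)|\leq\varepsilon|\delta|.
\label{leak}
\end{equation}
For $l=k$ we have $\Omega_k=-k\delta$ and $\ee^{\ii\Omega_k\sigma_0}\hat w(\Omega_k)=1+O(L|\delta|)$. Together with $|d_l|\leq1$ and $d_k=-P_kv+O(|\delta|)$, this gives Eqs.~(\ref{read}) and~(\ref{read3}).

If $\nu$ is isolated and $k=1$, the same lower bound on $|\Omega_l|$ holds for every $l$ with $d_l\neq0$. The whole contribution of $d$ is then at most $\varepsilon$.

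In a search step the steady response to $u$ is annihilated exactly. The functions $h_i$ form a bounded family of Schwartz functions for $\nu\in I$, so $\|h_i-\tilde h_i\|_{L^1}\leq\varepsilon$. Up to $\varepsilon$, the disturbance contributes
\begin{equation*}
\sum_ld_l\,(l\omega)^{i-1}S_j(l\omega)\big(\ee^{2\pi\ii l\omega/\nu}-1\big)\ee^{5\ii l\omega L/4}
\end{equation*}
to the $i$th reading. At most one term is nonzero, which proves Eqs.~(\ref{read4}) and~(\ref{Z}).

We need one more bound. The contribution of $d$ would be exactly zero if the shift $2\pi/\nu$ in~(\ref{search}) were $2\pi/\omega$. Its modulus is therefore at most $\|\tilde h_i'\|_{L^1}|2\pi/\nu-2\pi/\omega|$. Hence the search readings also satisfy
\begin{equation}
|p|+|q|=O(|\delta|+\eta).
\label{read5}
\end{equation}

\section{\label{app:iss}Exponential estimate for the closed-loop system}

Assume first that $|\zeta|\leq L^{-7}$. By Lemma~\ref{lem:cycle}, a cycle that starts locked begins no later than $t=2\Lambda$. We give it the number $0$. All later cycles also start locked.

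For $j\geq0$, let $Y_j$ be the supremum of $E+|x|+\beta|b|$ over cycle $j$, plus the largest modulus of a reading in that cycle. On this cycle $|u-u_*|=O(Y_j)$. Equations~(\ref{drift})--(\ref{read3}) and~(\ref{read5}), together with Lemmas~\ref{lem:amp}--\ref{lem:cycle}, give
\begin{equation}
Y_j=O(X_j+L^2\eta_j).
\label{Y}
\end{equation}
For $j<0$, let $Y_j$ be the supremum of $|u-u_*|$ over the corresponding earlier interval of length $\Lambda$. To $Y_{-1}$ we add the value of $|p|+|q|$ at the start of cycle $0$. These numbers are $O(1)$.

The remnants in cycle $j$ are at most $\ee^{-L}(Y_j+Y_{j-1})$. At a measurement time $t$ in this cycle, the transient of the plant is
\begin{equation}
\int_{\tau\geq L/2}\big[u(t-\tau)-\tilde u(t-\tau)\big]G(\dd\tau),
\end{equation}
where $\tilde u$ continues the present tones to all earlier times. We split $u-\tilde u$ into $u-u_*$ and $u_*-\tilde u$.

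The second part has modulus $O((1+\tau)Y_j)$ at time $t-\tau$. By~(\ref{class1}), it contributes at most $\varepsilon Y_j$. For the first part, suppose that $t-\tau$ lies in interval $j-i$. Then $\tau\geq\max\{L/2,(i-1)\Lambda\}$, and the $|G|$-measure of such $\tau$ is at most $\varepsilon4^{-i}$, uniformly in $i$. With $\zeta_j$ the supremum of $|\zeta|$ over cycle $j$, we obtain
\begin{equation}
\eta_j\leq\zeta_j+\varepsilon\sum_{i\geq0}4^{-i}Y_{j-i}.
\label{eta}
\end{equation}

Put $\varrho=1-a^2/16$ and $Y_-=\sum_{i\geq1}4^{-i}Y_{-i}$. For an arbitrary horizon $j_1$, use the norm $\|X\|=\max_{0\leq j\leq j_1}\varrho^{-j}X_j$, and similarly for the other sequences. Equations~(\ref{rec}), (\ref{Y}) and~(\ref{eta}) yield
\begin{align*}
\|Y\|&=O(X_0+L^2\|\eta\|),\\
\|\eta\|&\leq\|\zeta\|+\varepsilon(\|Y\|+Y_-),
\end{align*}
with constants independent of $j_1$. Since $L^2\varepsilon\to0$, we can now fix $L$ so large that
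\begin{equation}
\|Y\|\leq C\,(X_0+Y_-+L^2\|\zeta\|).
\label{local}
\end{equation}
Both $X_0$ and $Y_-$ are bounded by constants. By causality, we may set $\zeta=0$ after the time $t$ of interest. Hence~(\ref{local}) implies~(\ref{iss}) with $\mu=-\Lambda^{-1}\ln\varrho$. Times before cycle $0$ are covered by enlarging $C$.

Finally, let $\zeta$ be arbitrary, and suppose that $|\zeta|>L^{-7}$ somewhere on $[0,t]$. Let $t_1$ be the supremum of such times. The state at $t_1$ lies in $Q$, and the earlier input is bounded by $U$. The estimate just proved therefore applies from $t_1$ onward. Its transient term satisfies
\begin{equation*}
\ee^{-\mu(t-t_1)}\leq L^7\sup_{0\leq t'\leq t}\ee^{-\mu(t-t')}|\zeta(t')|.
\end{equation*}
This gives~(\ref{iss}) with a larger $C$.

\section{\label{app:an}Limit states of an analytic controller}

We use iterated Lie derivatives, as in the theory of nonlinear observability and invertibility~\cite{Hermann1977,Hirschorn1979}. The aim is to show that a controller which ignores $y_*$ without being deaf can generate $y_*$ on some time interval.

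Let $z(t_j)\to z_\infty$ with $t_j\to\infty$. Passing to a subsequence, we may assume that $t_j\to t_\infty$ modulo $2\pi/\omega$. We have $y-y_*\to0$, and $y_*$ is continuous. By the Arzel\`a--Ascoli theorem there is a solution of
\begin{equation}
\dot z=F(z,y_*(t)),\qquad z(t_\infty)=z_\infty,
\label{limit}
\end{equation}
defined for $t\geq t_\infty$, with $H(z(t))=u_*(t)$.

We adjoin the variables $\mathbf v=(v_k)_{k\in R}$, which obey $\dot v_k=\ii k\omega v_k$. Let $\mathcal X_y$ be the vector field of the joint system for a constant input $y$, and put
\begin{equation}
\phi(z,\mathbf v)=H(z)-2\Re\sum_{k\in R}v_k.
\end{equation}
By a \textit{word} we mean a function $\mathcal X_{y_1}\cdots\mathcal X_{y_i}\phi$ with $i\geq0$ and rational $y_1,\ldots,y_i$. There are countably many words.

Suppose that all words vanish at $(z_\infty,\mathbf v(t_\infty))$. Apply from this point a piecewise constant input with rational values. The final value of $\phi$ is an analytic function of the durations of the pieces. Its domain is open, and it is connected because the durations can be shrunk to zero one by one, starting from the last. The Taylor coefficients at zero are multiples of values of words, so the function vanishes identically. Such inputs approximate any bounded measurable input, boundedly and in $L^1$ on finite intervals. Hence $u=u_*$ for every input, and $z_\infty$ is deaf.

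Suppose now that $z_\infty$ is not deaf. Choose a shortest word that does not vanish identically along~(\ref{limit}). Since $\phi$ does vanish there, this word has the form $\mathcal X_{y_0}\phi_1$, where $\phi_1$ is a word that vanishes identically along~(\ref{limit}). Put
\begin{equation*}
\Psi(z,\mathbf v,y)=(\mathcal X_y\phi_1)(z,\mathbf v).
\end{equation*}
Along the trajectory $(z(t),\mathbf v(t),y_*(t))$ we have $\Psi=\dd\phi_1/\dd t=0$. At some time, however, the analytic function $y\mapsto\Psi(z(t),\mathbf v(t),y)$ is nonzero at $y_0$. One of its derivatives is then nonzero at $y_*(t)$.

Let $i\geq1$ be the least order for which $\partial_y^i\Psi$ does not vanish identically along the trajectory. During some open time interval the trajectory lies in the set
\begin{equation}
\{\partial_y^{i-1}\Psi=0,\ \partial_y^i\Psi\neq0\}.
\label{sets}
\end{equation}
There are countably many sets~(\ref{sets}). By the implicit function theorem, each is covered by countably many relatively open pieces that are graphs $y=f(z,\mathbf v)$ of analytic functions. This countable family of functions $f$ depends neither on $d$ nor on the solution. For one of them, on an open time interval,
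\begin{equation}
y_*=f(z,\mathbf v),\qquad\dot z=F\big(z,f(z,\mathbf v)\big).
\label{gen}
\end{equation}
So $y_*$, and therefore $d$, is analytic on that interval. This proves Theorem~\ref{th:an}(b).

Now let $d\in\mathcal T_N$. By~(\ref{gen}), the derivatives of $y_*$ of orders $0,\ldots,2N$ at a time $t$ of this interval are analytic functions of $(z(t),\mathbf v(t))$. These derivatives determine $y_*(t+\cdot)$ linearly, while $\mathbf v(t)$ determines the remaining harmonics of $d(t+\cdot)$. Thus
\begin{equation*}
d(t+\cdot)=\Phi_f(z(t),\mathbf v(t)),
\end{equation*}
where $\Phi_f$ is an analytic map into $\mathcal T_N$ determined by $f$.

The point $(z(t),\mathbf v(t))$ lies on the hypersurface $\phi=0$. This hypersurface is regular, because $\partial\phi/\partial\Re v_1=-2$. Its dimension is $n+2r-1\leq2N$, so its image under $\Phi_f$ has measure zero in $\mathcal T_N$. Let $\mathcal N$ be the union of these countably many images.

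The time $t$ can be chosen rational. Hence $d$ belongs to one of the rational time shifts of $\mathcal N$. Their union has measure zero, which proves Theorem~\ref{th:an}(a).

\end{document}
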